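# Grid-Independent Speed Quantization for Convex Path Parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planners that time a motion along a given path often restrict the speed at each of $n+1$ grid points to finitely many levels. We ask how many levels are needed so that every feasible squared speed profile is approximated, within a fraction $1/k$ of the local feasible range, by an *exactly* feasible profile on those levels. For convex constraints on pairs of consecutive squared speeds, such as velocity and acceleration bounds, we prove that $90k+1$ levels per point suffice for every $n$. At least $k/2$ are needed wherever the speed is not forced. The levels are computed from $O(nk)$ two-variable convex subproblems, and profiles are rounded to them causally. The same number of levels suffices for the continuous convex problem with continuous data. In contrast, the worst case is $\Theta(nk)$ if convexity is replaced by closure under minima and maxima. It is $n^{\Omega(\log k)}$, for $k\ge30$, if convex constraints may couple three consecutive points.

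## I. Introduction

Path parametrization is the task of choosing how fast an agent with limited actuation moves along a prescribed curve. Consider, for example, a car that drives the same road many times. One trip may call for the shortest time, and another for low fuel use or for avoiding speeds that excite vibration. It would be convenient to store a few speeds for each point of the road, once, and to plan every trip using only those. This paper determines how many speeds must be stored.

Planning over finitely many speeds goes back to Shin and McKay [2], who ran dynamic programming on a grid in the phase plane and proved convergence under refinement. The method accepts general objectives. However, the speed can change very little between nearby points of the path, so a fixed set of levels has to be refined together with the path.

Later methods avoid speed levels. Convex programming [3], [4] works directly with the squared speed. Backward-forward algorithms [5], [6] address traversal time with a linear number of small subproblems. Spasojevic, Murali and Karaman [1] proved asymptotic optimality of the algorithm of [5] under convexity, Lipschitz and nondegeneracy assumptions. They also showed that the feasible set is closed under pointwise suprema and infima, and is convex when the constraints are. Recently, Wang et al. [7] combined reachable sets with dual dynamic programming to avoid the cost of state grids. Their method converges to a global optimum on convex problems and, under further conditions, to a KKT point on nonconvex ones. Each of these methods produces a profile for one objective.

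The closest results on approximating *all* feasible motions concern other settings. Donald, Xavier, Canny and Reif [8] track trajectories of a point mass by extremal arcs between lattice states, relying on constant acceleration bounds and a safety margin. Approximately bisimilar symbolic models [9] assume incremental stability and round the state at each step. Approximation schemes for scalar convex dynamic programs [10] treat one objective and divide the error among the stages, so the size of their representations grows with the horizon. We know of no earlier bound for general convex constraints that keeps exact feasibility and is independent of the number of stages.

This paper makes two contributions. First, we show that $\Theta(k)$ levels per point are necessary and sufficient for accuracy $1/k$ under convex two-point constraints, on every grid (Theorem 1) and in the continuous problem of [1] (Theorem 2). No Lipschitz, stability or strict feasibility assumption is needed. It follows that nonconvex Lipschitz running costs can be minimized globally, to any fixed accuracy, in time linear in $n$ (Corollary 1). Second, we show that the bound fails if convexity is replaced by closure under minima and maxima (Theorem 3), or if constraints couple three points (Theorem 4).

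We borrow three ideas. Creating slack by convex combinations of feasible profiles comes from [1], spending slack to track a motion by extremal arcs from [8], and fitting dynamic programming to exact boundary curves from [11]. The new ingredient is a rule for deleting and inserting extremal arcs under which tracking errors do not accumulate.

Section II collects two facts about planar convex sets, and Section III states the problem. Section IV describes the algorithm and Section V analyzes it. Section VI examines the assumptions.

## II. Preliminaries on Planar Convex Sets

**Definition 1.** Let $Q=[-R,R]$ with $R>0$. A compact convex set $C\subseteq Q^2$ is *spanning* if both of its coordinate projections equal $Q$. For such a set, define $P^+,P^-:Q\to Q$ by
$$
P^+(y)=\max\{x:(x,y')\in C,\ y'\le y\},\qquad
P^-(y)=\min\{x:(x,y')\in C,\ y'\ge y\}.
$$

**Lemma 1.** *A spanning set contains $\{(t,t):|t|\le R/3\}$ or $\{(t,-t):|t|\le R/3\}$.*

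*Proof.* Scale so that $R=3$. We claim that if $(3,p)\in C$ for some $p\ge0$, then $(1,1)\in C$. Otherwise there are $\alpha,\beta$ with $\alpha x+\beta y<\alpha+\beta$ on $C$. Since $C$ contains a point with $\alpha x=3|\alpha|$ and a point with $\beta y=3|\beta|$,
$$
3\,\big||\alpha|-|\beta|\big|<\alpha+\beta .
$$
This forces $\alpha,\beta>0$ and $\beta<2\alpha$. The point $(3,p)$ gives $3\alpha<\alpha+\beta$, a contradiction.

By the symmetries of the square, $C$ therefore contains an endpoint of each side of $[-1,1]^2$. If it misses $(1,1)$ or $(-1,-1)$, it contains both $(1,-1)$ and $(-1,1)$. Convexity gives the segment. ∎

**Lemma 2.** *Let $C$ be spanning.*

*a) The maps $P^\pm$ are nondecreasing and $P^-(y)\le y\le P^+(y)$. Every $(x,y)\in C$ satisfies $P^-(y)\le x\le P^+(y)$.*

*b) Suppose $(c+t,c'+t)\in C$ for all $|t|\le r$. If $|x-c|\le r$, $|y-c'|\le r$ and $P^-(y)\le x\le P^+(y)$, then $(x,y)\in C$.*

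*Proof.* (a) Only the comparison with $y$ needs an argument. Take points $(p,-R),(R,q)\in C$ and write $y=(1-\theta)(-R)+\theta R$. The point $(1-\theta)(p,-R)+\theta(R,q)$ has first coordinate at least $y$ and second coordinate at most $y$. Hence $P^+(y)\ge y$. Reflection through the origin gives $P^-(y)\le y$.

(b) Let $\gamma=(x-c)-(y-c')$. The case $\gamma=0$ is immediate, and by reflection we may assume $\gamma>0$. The given segment contains $(x-\gamma,y)$ and $(x,y+\gamma)$. Since $x\le P^+(y)$, the set $C$ also contains $(x+\alpha,y-\beta)$ for some $\alpha,\beta\ge0$. The average of these three points with weights proportional to $\alpha,\beta,\gamma$ is $(x,y)$. ∎

## III. Problem Definition

We start with a car on a straight road of unit length, whose squared speed obeys $0\le h\le1$ and $|h'|\le1$. On a uniform grid the second constraint reads $|h_{i+1}-h_i|\le1/n$. A profile that follows $h(s)=s$ within $1/4$ must climb from at most $1/4$ to at least $3/4$, and so takes at least $n/2$ distinct values. Thus one set of levels shared by all grid points has size $\Omega(n)$, even at this coarse accuracy. The levels must be allowed to move.

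For the general problem, let $0\le B_l\le B_u$ be continuous on $[a,b]$. Let $f^-\le f^+$ be continuous on the region between their graphs, with $f^+$ concave and $f^-$ convex in the second argument. As in [1], a continuous function $h$ is *feasible* if $B_l\le h\le B_u$ and
$$
f^-(s,h(s))\le D^-h(s),\qquad D^+h(s)\le f^+(s,h(s)),\qquad s\in[a,b), \tag{1}
$$
where $D^-$ and $D^+$ are the lower and upper right Dini derivatives. On a grid $a=s_0<\dots<s_n=b$, these conditions are replaced by $B_l(s_i)\le h_i\le B_u(s_i)$ and
$$
f^-(s_i,h_i)\le\frac{h_{i+1}-h_i}{s_{i+1}-s_i}\le f^+(s_i,h_i).
$$

We use only the fact that each pair $(h_i,h_{i+1})$ is confined to a convex set. A *convex instance* is a list of compact convex sets $C_0,\dots,C_{n-1}\subseteq[0,\infty)^2$. A sequence $(h_i)_{i=0}^n$ is *admissible* if $(h_i,h_{i+1})\in C_i$ for all $i$. This model also covers prescribed end speeds, stops and zero-inertia points. We always assume that an admissible sequence exists.

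Let $\underline h_i$ and $\overline h_i$ be the least and greatest values of $h_i$ over admissible sequences. Put $I_i=[\underline h_i,\overline h_i]$ and $w_i=\overline h_i-\underline h_i$.

**Definition 2.** Let $k\ge1$ be an integer. Finite sets $S_0,\dots,S_n$ form a *$k$-table* if, for every admissible $h$, there is an admissible $g$ with
$$
g_i\in S_i,\qquad |g_i-h_i|\le w_i/k\qquad(0\le i\le n).
$$
The *size* of the table is $\max_i|S_i|$.

We count exact real arithmetic operations and *cell queries*. A cell query minimizes or maximizes one coordinate over the intersection of one $C_i$ with a box, or reports that the intersection is empty. The algorithms of [1], [5] solve subproblems of the same kind.

## IV. Algorithm

This section gives a backward pass that builds a table and a forward pass that rounds a profile to it. Both work in normalized coordinates.

Set $R=9k$ and $Q=[-R,R]$, and let $Z$ be the set of integers in $Q$. Choose affine maps $\psi_i$ from $Q$ onto $I_i$, which are constant when $w_i=0$. Define
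$$
\tilde C_i=\{(x,y)\in Q^2:(\psi_i(x),\psi_{i+1}(y))\in C_i\}.
$$
By convexity, every value in $I_i$ is taken by an admissible sequence. Hence each $\tilde C_i$ is spanning. For $i=0,\dots,n-1$ in turn, replace $\psi_{i+1}(y)$ by $\psi_{i+1}(-y)$ if necessary, so that Lemma 1 gives
$$
(t,t)\in\tilde C_i\qquad\text{for }|t|\le3k. \tag{2}
$$
Each replacement leaves the earlier sets unchanged. Let $P_i^\pm$ be the maps of Definition 1 for $\tilde C_i$.

The backward pass transports levels by $P_i^+$ and $P_i^-$. Transported levels may crowd together or drift apart, and the following operation corrects both effects. For a finite set $V\subseteq Q$, let $\operatorname{Renew}(V)$ consist of:

1. the least and greatest elements of each nonempty set $V\cap[j,j+1]$, for integers $-R\le j<R$;
2. every $j\in Z$ with $V\cap[j-1,j+1]=\emptyset$.

Note that $\operatorname{Renew}(-V)=-\operatorname{Renew}(V)$ and $\operatorname{Renew}(\emptyset)=Z$.

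> **Algorithm 1: Backward pass**
>
> 1. Set $U_n^+=U_n^-=Z$.
> 2. For $i=n-1,\dots,0$ and each sign, set $U_i^\pm=\operatorname{Renew}\big(P_i^\pm(U_{i+1}^\pm)\big)$.
> 3. Return $S_i=\psi_i(\tilde S_i)$, where $\tilde S_i=Z\cup U_i^+\cup U_i^-$.

For $i<n$, assign to each $z\in\tilde S_i$ a *successor* $\sigma_i(z)\in\tilde S_{i+1}$. If $z\in Z$, take $\sigma_i(z)=z$. Otherwise $z=P_i^\pm(y)$ for some sign and some $y\in U_{i+1}^\pm$, and we take $\sigma_i(z)=y$. In both cases Lemma 2(a) gives
$$
P_i^-(\sigma_i(z))\le z\le P_i^+(\sigma_i(z)). \tag{3}
$$

The forward pass uses a rule that rounds down when this costs at most one unit, and rounds up otherwise:
$$
\rho(V,\varphi)=
\begin{cases}
\max\big(V\cap[\varphi-1,\varphi]\big)&\text{if this set is nonempty},\\
\min\big(V\cap(\varphi,\infty)\big)&\text{otherwise},
\end{cases}
$$
with $\min\emptyset=+\infty$.

> **Algorithm 2: Forward pass, for an admissible $h$**
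>
> For $i=0,\dots,n$:
>
> 1. Set $x_i=\psi_i^{-1}(h_i)$, or $x_i=0$ if $w_i=0$. Set $c_i=(1-1/k)x_i$.
> 2. Set $u_i^+=\rho(U_i^+,c_i+1)$ and $u_i^-=-\rho(-U_i^-,-c_i+1)$.
> 3. If $i=0$, set $z_0=u_0^+$. Otherwise let $z_i$ be the point of $[u_i^-,u_i^+]$ nearest to $\sigma_{i-1}(z_{i-1})$.
> 4. Output $g_i=\psi_i(z_i)$.

## V. Optimal Table Size

Theorem 1 shows that Algorithm 1 returns a table whose size is optimal up to an absolute constant. We then apply it to optimization (Corollary 1) and pass to the continuous problem (Theorem 2).

**Theorem 1.** *Consider any convex instance and any integer $k\ge1$.*

*a) Algorithm 1 returns sets with $|S_i|\le90k+1$. Including normalization, it uses $O(nk)$ cell queries and arithmetic operations.*

*b) For every admissible $h$, Algorithm 2 returns an admissible $g$ with $g_i\in S_i$ and*
$$
g_i\in\Big(1-\frac1k\Big)h_i+\frac1k\,I_i\qquad(0\le i\le n). \tag{4}
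$$
*In particular, $(S_i)$ is a $k$-table. The value $g_i$ depends on $h$ only through $h_0,\dots,h_i$.*

*c) Every $k$-table has at least $k/2$ levels at each $i$ with $w_i>0$.*

*Proof.* (a) Besides the $2R+1$ integers, each of $U_i^\pm$ contributes at most two points for each of the $2R$ unit intervals. Thus $|S_i|\le10R+1=90k+1$.

The intervals $I_i$ are found with $O(n)$ cell queries by reachability analysis [5]. A backward sweep finds the values from which the end can be reached, and a forward sweep keeps those reachable from the start. Testing (2) takes two queries per cell, and evaluating $P_i^\pm$ takes one. These maps preserve order, so all sets can be kept sorted and each renewal takes $O(k)$ operations.

(b) The proof has two stages. The first shows that the barriers $u_i^\pm$ stay near $c_i$ and obey one-sided step conditions. The second shows that the sequence $(z_i)$ between them is admissible. We need the following properties of the rounding rule.

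**Lemma 3.** *Let $V\subseteq Q$ be finite, $W=\operatorname{Renew}(V)$ and $\varphi\in Q$.*

*i) If $v\in V$ and $v\ge\varphi$, then $\rho(V,\varphi)\le v$.*

*ii) $\varphi-1\le\rho(W,\varphi)\le\varphi+2$.*

*iii) $\rho(W,\varphi)\le\rho(V,\varphi)$.*

*iv) Let $P:Q\to Q$ be nondecreasing and $[\varphi'-1,\varphi'+1]\subseteq Q$. Suppose $P(\varphi'+t)\ge\varphi+t$ for $|t|\le1$, and $\rho(V,\varphi')$ is finite. Then $\rho(P(V),\varphi)\le P(\rho(V,\varphi'))$.*

*Proof.* (i) Either $\rho(V,\varphi)\le\varphi$, or $\rho(V,\varphi)$ is the least element of $V\cap[\varphi,\infty)$.

(ii) Let $j=\lceil\varphi\rceil\in Z$. If $V$ meets $[j-1,j+1]$, then so does $W$, by the first renewal rule. Otherwise $j\in W$. In both cases $W$ meets $[\varphi-1,\varphi+2]$, which gives the claim.

(iii) Let $v=\rho(V,\varphi)$, which we may assume finite. If $v>\varphi$, then $V$ misses $[\varphi-1,v)$. So $v$ is the least element of $V$ in a unit interval $[j,j+1]$ containing it. Hence $v\in W$, and (i) applies to $W$.

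Now let $v\le\varphi$. Then $V$ misses $(v,\varphi]$. No integer of that interval is inserted, because each is within distance one of $v$. So $W$ also misses $(v,\varphi]$, and it suffices to show that $W$ meets $[\varphi-1,v]$. This is clear if $v\in W$. Otherwise $p<v<q$ for two retained points $p,q$ of one unit interval. Then $q>\varphi$, and therefore $p\ge q-1>\varphi-1$.

(iv) Let $z=\rho(V,\varphi')$. If $P(z)\ge\varphi$, apply (i) to $P(V)$. Otherwise $P(z)<\varphi\le P(\varphi')$, so $z<\varphi'$. Thus $z$ is the greatest element of $V\cap[\varphi'-1,\varphi']$, and $P(z)\ge\varphi-1$. Every $v\in V$ with $v>z$ satisfies $v>\varphi'$, and hence
$$
P(v)\ge\varphi+\min\{v-\varphi',1\}>\varphi .
$$
It follows that $\rho(P(V),\varphi)=P(z)$. ∎

We turn to stage one. Since $h$ is admissible, $(x_i,x_{i+1})\in\tilde C_i$. Average this point with $(kt,kt)$, using weights $1-1/k$ and $1/k$. By (2),
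$$
(c_i+t,\,c_{i+1}+t)\in\tilde C_i\qquad\text{for }|t|\le3. \tag{5}
$$
Lemma 3(ii), applied to $U_i^+$ and $-U_i^-$, gives
$$
c_i-3\le u_i^-\le c_i\le u_i^+\le c_i+3. \tag{6}
$$
By (5), we have $P_i^+(c_{i+1}+t)\ge c_i+t$ for $|t|\le3$. Lemma 3(iii) and (iv), with $\varphi=c_i+1$ and $\varphi'=c_{i+1}+1$, now yield
$$
u_i^+\le\rho\big(P_i^+(U_{i+1}^+),\,c_i+1\big)\le P_i^+(u_{i+1}^+). \tag{7}
$$
The same argument applies to the sets $-U_i^-$, the centers $-c_i$ and the maps $y\mapsto-P_i^-(-y)$. It gives
$$
u_i^-\ge P_i^-(u_{i+1}^-). \tag{8}
$$

For stage two, note that $z_{i+1}$ is one of $\sigma_i(z_i)$, $u_{i+1}^+$ and $u_{i+1}^-$. So $z_i\in\tilde S_i\cap[u_i^-,u_i^+]$ for all $i$, by induction. We claim that
$$
P_i^-(z_{i+1})\le z_i\le P_i^+(z_{i+1}). \tag{9}
$$
If $z_{i+1}=\sigma_i(z_i)$, this is (3). If $z_{i+1}=u_{i+1}^+<\sigma_i(z_i)$, then monotonicity, (3) and (7) give
$$
P_i^-(z_{i+1})\le P_i^-(\sigma_i(z_i))\le z_i\le u_i^+\le P_i^+(z_{i+1}).
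$$
If $z_{i+1}=u_{i+1}^->\sigma_i(z_i)$, then (8), (3) and monotonicity give
$$
P_i^-(z_{i+1})\le u_i^-\le z_i\le P_i^+(\sigma_i(z_i))\le P_i^+(z_{i+1}).
$$

By (5), (6) and (9), Lemma 2(b) applies with $r=3$. Hence $(z_i,z_{i+1})\in\tilde C_i$, and $g$ is admissible. Moreover,
$$
z_i=\Big(1-\frac1k\Big)x_i+\frac1k\cdot k(z_i-c_i),\qquad k(z_i-c_i)\in Q.
$$
Applying $\psi_i$ gives (4). Step $i$ of Algorithm 2 reads no later entry of $h$, which proves causality.

(c) Intervals of length $2w_i/k$ centered at the levels must cover $I_i$. ∎

Because the table does not depend on an objective, one table serves many. Let
$$
T(h)=\sum_{i=0}^{n-1}\frac{2(s_{i+1}-s_i)}{\sqrt{h_i}+\sqrt{h_{i+1}}},\qquad
E(h)=\sum_{i=0}^{n-1}e_i(h_i,h_{i+1}).
$$
Here $T\in(0,\infty]$ is the traversal time. Each $e_i$ is $\lambda_i$-Lipschitz in the maximum norm and need not be convex.

**Corollary 1.** *Consider a convex instance, $k\ge2$ and $\mu\ge0$, with the convention $0\cdot\infty=0$. With $O(nk)$ cell queries and $O(nk^2)$ cost evaluations and arithmetic operations, one can find an admissible $g$ such that, for every admissible $h$,*
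$$
\mu T(g)+E(g)\le\frac{\mu T(h)}{\sqrt{1-1/k}}+E(h)+\frac1k\sum_{i=0}^{n-1}\lambda_i\max\{w_i,w_{i+1}\}.
$$

*Proof.* Join $x\in S_i$ to $y\in S_{i+1}$ whenever $(x,y)\in C_i$. Two cell queries per level determine these arcs. Compute a cheapest path through the resulting layered graph. The rounding of $h$ is one such path. By (4), its entries are at least $(1-1/k)h_i$ and lie within $w_i/k$ of $h_i$. ∎

For a running cost $e_i=(s_{i+1}-s_i)\,e(s_i,h_i)$ with $e$ being $\lambda$-Lipschitz in $h$, the additive error is at most $\lambda(b-a)\max B_u/k$ on every grid. For costs of the acceleration, $\lambda_i$ does not shrink with the step, and the bound is not uniform in $n$.

**Theorem 2.** *Assume the continuity and convexity conditions of Section III, and suppose the set $A$ of feasible functions is nonempty. Let $\underline h$ and $\overline h$ be its pointwise infimum and supremum. For every integer $k\ge1$, there is a map $\Phi:A\to A$ such that, for all $s\in[a,b]$:*

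*a) the set $\{\Phi h(s):h\in A\}$ has at most $90k+1$ elements;*

*b) $\Phi h(s)\in(1-\frac1k)h(s)+\frac1k[\underline h(s),\overline h(s)]$ for every $h\in A$;*

*c) if $h_1=h_2$ on $[a,s]$, then $\Phi h_1(s)=\Phi h_2(s)$.*

*Proof.* We use three facts from [1, Theorem 3 and its proof]. The set $A$ is convex. It contains the pointwise supremum and infimum of each of its nonempty subsets. Its members are $B$-Lipschitz, where $B$ bounds $|f^\pm|$.

A uniform limit of functions $h_j\in A$ equals $\inf_m\sup_{j\ge m}h_j$, and so lies in $A$. By the Arzelà–Ascoli theorem, $A$ is compact. Also, two feasible functions that agree at a point can be spliced there, since (1) involves only right derivatives.

On the uniform grid with $n$ cells, define
$$
C_i=\{(h(s_i),h(s_{i+1})):h\in A\}.
$$
These sets are compact and convex. By splicing, their admissible sequences are exactly the restrictions of feasible functions to the grid. Let $\Phi_nh$ be a feasible extension of the output of Algorithm 2 on $(h(s_i))_i$. By Theorem 1, $\Phi_n$ satisfies (a)–(c) at all grid points.

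By Tychonoff's theorem, $(\Phi_n)$ has a cluster point $\Phi$ in $A^A$. Fix $s$, finitely many functions $h\in A$, and $\eta>0$. For arbitrarily large $n$, all these functions satisfy $\|\Phi_nh-\Phi h\|_\infty\le\eta$. If $s'$ is the last grid point not exceeding $s$, then
$$
|\Phi h(s)-\Phi_nh(s')|\le\eta+B(b-a)/n.
$$
The right side can be made arbitrarily small. This gives (c), and it gives (b) by continuity of $h$, $\underline h$ and $\overline h$. Among any $90k+2$ functions, two have the same value of $\Phi_nh(s')$. The least pairwise distance among their values $\Phi h(s)$ is therefore zero, which proves (a). ∎

## VI. Role of the Assumptions

Theorem 1 uses two properties of the constraints: they are convex, and each involves two consecutive points. This section shows that the table size depends on $n$ when either is dropped. The definitions of $w_i$ and of a $k$-table are unchanged.

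We first keep only closure under minima and maxima. In [1], this property suffices to characterize the time optimal profile.

**Theorem 3.** *Let the sets $C_i$ be compact but not necessarily convex. Suppose the admissible set is nonempty and closed under pointwise minima and maxima. Then there is a $k$-table of size at most $(n+1)k$. For all $n\ge1$ and $k\ge3$, some such instance requires size at least $(n+1)k/8$.*

*Proof.* For $0\le j\le n$ and $1\le r\le k$, let $h^{j,r}$ be the greatest admissible sequence whose $j$th entry is at most $\underline h_j+rw_j/k$. It exists by compactness and closure under maxima. Let $S_i$ be the set of all values $h_i^{j,r}$.

Given an admissible $h$, let $r_j\ge1$ be least with $h_j\le\underline h_j+r_jw_j/k$. Then $g=\min_jh^{j,r_j}$ is admissible and takes its values in the table. It satisfies $h_j\le g_j\le h_j+w_j/k$ for all $j$.

For the lower bound, define increasing bijections $\phi_i:[0,n+1]\to[0,2]$ by
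$$
\phi_i(t)=\min\{\max\{t-i,0\},1\}+\frac t{n+1},\qquad 0\le i\le n.
$$
Let $C_i=\{(\phi_i(t),\phi_{i+1}(t)):t\in[0,n+1]\}$. The admissible sequences are exactly $(\phi_i(t))_i$. They are totally ordered, and $w_i=2$.

An interval of length $\gamma$ in $[0,n+1]$ overlaps some $[i,i+1]$ in length at least $\min\{\gamma/2,1\}$. Hence sequences with parameters $t,t'$ can be within $2/k<1$ of each other only if $|t-t'|\le4/k$. The table must therefore contain the sequences of at least $(n+1)k/8$ parameters. Their values at index $0$ are distinct. ∎

Next, a *three-point instance* requires $(h_i,h_{i+1},h_{i+2})\in C_i$ for compact convex sets $C_i\subseteq[0,\infty)^3$. Convexified jerk constraints have this form. The lower bound below concerns the general class, and is not claimed for a particular physical jerk limit.

**Theorem 4.** *Let $n\ge2$, $k\ge4$, $L=\lfloor\log_2(n+2)\rfloor-1$ and $d=2(L+1)$.*

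*a) Every feasible three-point instance has a $k$-table of size at most $(kd)^d$.*

*b) Some three-point instance with linear constraints has no $k$-table of size less than $(k/15)^{L/2}$.*

*In particular, for $k\ge\max\{30,\log_2n\}$, the worst-case size is $n^{\Theta(\log k)}$.*

*Proof.* (a) We fix the entries in nested dissection order [12], maintaining an admissible sequence $g$ that starts as $h$. Put $\delta=1/(kd)$.

To process an interval $H$ of indices, fix two adjacent middle indices one after the other, or its only index if $|H|=1$. Then process the two remaining subintervals, each of size at most $(|H|-1)/2$. Starting from $\{0,\dots,n\}$, the recursion has depth at most $L+1$. So at most $d$ indices are fixed along each branch.

To fix $v\in H$, consider the admissible sequences $u$ that agree with $g$ outside $H$ and at all indices already fixed. Their values $u_v$ form a compact interval $J$ containing $g_v$. The subinterval $(1-\delta)g_v+\delta J$ contains the midpoint of one of the $kd$ equal parts of $J$. Replace $g$ by $(1-\delta)g+\delta u$, with $u$ chosen so that the new $g_v$ is that midpoint.

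Entry $i$ changes at most $d$ times, by at most $\delta w_i$ each time. The final error is therefore at most $w_i/k$.

Each constraint involves three consecutive entries. So $J$ depends only on the entry already fixed in $H$, if any, and on the at most two entries adjacent to $H$ on each side. All of these were fixed earlier on the same branch. By induction, the final $g_v$ is determined by at most $d$ choices, each among $kd$ midpoints.

(b) Let $M=2^L$, and name the first $2M-1$ entries $y_1,x_1,y_2,\dots,x_{M-1},y_M$. Set any remaining entries to zero. Let $\nu(j)$ be the exponent of $2$ in $j$, and impose
$$
y_1=0,\qquad 0\le x_j\le1,\qquad y_{j+1}=y_j+k^{\nu(j)}x_j. \tag{10}
$$
Redundant bounds make the constraint sets compact. Every $x\in[0,1]^{M-1}$ occurs in an admissible sequence. Fix a $k$-table, and let $Y_j$ be its set of levels for $y_j$.

A *block of height $\ell$* is a set $X=\{m2^\ell+1,\dots,(m+1)2^\ell\}\subseteq\{1,\dots,M\}$ with $m$ an integer. A *target* $\tau$ for $X$ assigns $\tau_j\in[0,1]$ to each $j$ with $j,j+1\in X$. A *realization* of $\tau$ is a choice of $y_j\in Y_j$, for $j\in X$, such that each number $k^{-\nu(j)}(y_{j+1}-y_j)$ lies in $[0,1]$ and is within $1/k$ of $\tau_j$. Since $k\ge4$, every realization satisfies
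$$
0\le y_{\max X}-y_{\min X}\le\sum_{v=0}^{\ell-1}2^{\ell-1-v}k^v\le2k^{\ell-1}. \tag{11}
$$

The *label* of a realization is the integer $\lfloor y_{\min X}/k^{\ell-1}\rfloor$. Let $\Gamma(X,\tau)$ be the set of labels of realizations of $\tau$, and put
$$
N(X)=\min_\tau|\Gamma(X,\tau)|.
$$
The table property gives $N(\{1,\dots,M\})\ge1$. For a singleton, $N(\{j\})\le|Y_j|$. We will show that a block $X$ with halves $X'$ and $X''$ satisfies
$$
N(X')\,N(X'')\ge\frac k{15}\,N(X)^2. \tag{12}
$$
Descending $L$ times into the half with larger $N$ then proves (b).

Let the halves have height $\ell$, with $X'$ on the left. The index $j=\max X'$ that joins them has $\nu(j)=\ell$. Choose targets $\tau',\tau''$ attaining $N(X')$ and $N(X'')$, and let $\Gamma',\Gamma''$ be their label sets. For $r=1,\dots,k$, consider the target $\tau^r=(\tau',r/k,\tau'')$ for $X$.

A realization of $\tau^r$ restricts to realizations on the halves, with labels $p'\in\Gamma'$ and $p''\in\Gamma''$. Its own label is $q=\lfloor p'/k\rfloor$. By (11) and the condition at the joining index, $(y_{\min X''}-y_{\min X'})/k^{\ell-1}$ lies in $[r-1,r+3]$. Hence
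$$
r-1\le p''-p'\le r+3,\qquad \lfloor p''/k\rfloor\in\{q,q+1,q+2\}. \tag{13}
$$

For each integer $q$, define
$$
\begin{aligned}
\alpha_q&=\#\{p'\in\Gamma':\lfloor p'/k\rfloor=q\},\\
\beta_q&=\#\{p''\in\Gamma'':q\le\lfloor p''/k\rfloor\le q+2\},\\
m_q&=\#\{r:q\in\Gamma(X,\tau^r)\}.
\end{aligned}
$$
By (13), one pair $(p',p'')$ serves at most five values of $r$, so $m_q\le5\alpha_q\beta_q$. Also $m_q\le k$. The Cauchy–Schwarz inequality gives
$$
kN(X)\le\sum_qm_q\le\sum_q\sqrt{5k\,\alpha_q\beta_q}\le\sqrt{5k\cdot N(X')\cdot3N(X'')}.
$$
This is (12). The final assertion of the theorem follows by taking logarithms in (a) and (b). ∎

The entries $y_j$ of (10) alone form a convex two-point instance, with $0\le y_{j+1}-y_j\le k^{\nu(j)}$. The proof of (b) counts only their levels. So the same lower bound holds for two-point instances if the rounding must also reproduce each increment $h_{i+1}-h_i$ within $1/k$ of its range. In this sense, Theorem 1 cannot be extended from speeds to accelerations.

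## VII. Conclusion

We determined, up to a constant factor, how many speed levels a convex path parametrization problem with two-point constraints needs. A table with $90k+1$ levels per point approximates every feasible profile by an exactly feasible one, within $1/k$ of the local range. The bound holds on every grid and in the continuous problem. In the worst case, the size grows linearly in $n$ under closure under minima and maxima alone, and as $n^{\Omega(\log k)}$ for $k\ge30$ under convex three-point constraints. We have not optimized the constant $90$. For fixed $k$, the two bounds of Theorem 4 still differ by a factor of order $\log\log n$ in the exponent.
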